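# Array Gain Laws for Single-Stream Multi-Hop Wirelessly-Powered Communication Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wirelessly-powered communication network (WPCN), an energy access point (E-AP) with $M$ antennas can power one link with about $M$ times less energy than an isotropic transmitter. We ask how much of this array gain survives over many hops when routing and beamforming are optimized jointly. We consider one lightly loaded stream, identical non-fading data links, independent Rician energy links with comparable path losses, and limited peak power. Under Rayleigh fading, a cut formula gives the gain of every topology up to constant factors. For a randomly perturbed square grid in a fixed geometry, with a linear array and $2D$ hops between the endpoints, the gain is with high probability of order
$$\sqrt M+\min\{\sqrt\kappa M,\ \kappa D\}+M/D,$$
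where $\kappa=K/(K+1)$ and $K$ is the Rician factor. Thus, for fixed $K>0$, going from $D$ to $D^2$ antennas saves at most a constant factor. For the same grid with $D\ge M^3$ and $M\to\infty$, we find the exact asymptotic gain for every $K$. It is $\sqrt{12M}$ up to a sharp threshold at $KM=2$, and $M(4K+1)/(5K+2)$ for $K\ge1$.

## I. Introduction

Sensors embedded in walls, soil or machinery cannot easily be given new batteries. An E-AP can recharge them remotely, but only a small part of the radiated energy reaches a node. The usual remedy is a large antenna array, so a designer needs to know how much energy additional antennas save.

This question has been studied extensively for single-hop systems. Energy beamforming is treated in [2], [3], and the harvested energy is shown in [4], [5] to grow linearly in $M$ for a fixed number of users. Moreover, [6], [7] consider Rician channels, and [8] relates the total harvested energy to the largest eigenvalue of a Wishart matrix. For multi-hop networks without energy transfer, [9] balances the load over the relays, and [10] studies the energy of routes with multi-antenna nodes.

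Movahednasab et al. [1] combine multi-hop routing with energy beamforming. Their controller approaches the minimum energy $E^{\rm opt}$ that stabilizes the network. However, they examine the dependence of $E^{\rm opt}$ on $M$ and $K$ only by simulating nine nodes, where the energy rises with the strength of the line-of-sight (LOS) component.

In this work, we determine this dependence for one stream, under the assumptions of Section II. The difficulty is that the best routes change with the array. Under Rayleigh fading, one unit of radiated energy gives every node one normalized unit, and beamforming distributes about $M$ further units. To carry $F$ units of traffic away from a source in the plane, the relays within about $F$ hops need about $F^2$ further units in total. This suggests a gain of $\sqrt M$. A LOS component changes the balance, because one beam then charges a whole corridor of relays. Our results are as follows.

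- Theorem 1 gives the order of the Rayleigh gain for every topology.
- Theorem 2 gives the order of the gain of a perturbed planar grid for all $M$, $K$ and $D$, with high probability. It has up to five regimes, including a plateau.
- Theorem 3 gives the exact asymptotic gain of this grid when $D\ge M^3$ and $M\to\infty$.

Unlike [2]–[8], we let the set of nodes to be charged, and their demands, be chosen by routing. Unlike [9], [10], the cost of a route is determined by a common energy beam. Finally, whereas [1] shows how to approach $E^{\rm opt}$, we find its value. We know of no earlier matching bounds on the array gain of a multi-hop WPCN.

Several tools are borrowed. The duality in Theorem 1 is related to Fulkerson's capacity expansion problem [11] and uses standard random-offset rounding. Our flows follow the random path method [12]. Theorem 3 uses the matrix concentration theorem of [13] and Lehner's formula [14], and its threshold is analogous to the spiked-matrix transition of [15].

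Section II presents the model. Section III reduces the control problem to a flow problem and treats general topologies. Sections IV and V study planar networks, and Section VI concludes. The proofs are in the appendices.

*Notation:* Channel vectors are rows and beamforming vectors are columns. The Euclidean or spectral norm is $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Also, $(x)_+=\max\{x,0\}$. The relations $\lesssim$ and $\asymp$ hide constants that depend only on $C_0$ and $C_1$ below.

## II. System Model

We specialize the model of [1] to one stream from a source $s$ to a destination $d$. The data links form a finite directed graph in which every node has a path to $d$. Each time-slot has length $\tau_f$ and is divided between energy and data transmission.

**Data and Energy Transmission.** The links that are active in a time-slot share no node. An active link uses power $p_0$ and supports rate $R_0$. The energy link of node $n$ is
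$$\mathbf h_n(t)=\sqrt{\beta_n}\,\tilde{\mathbf h}_n(t),\qquad \tilde{\mathbf h}_n(t)=\sqrt\kappa\,\bar{\mathbf h}_n+\sqrt{1-\kappa}\,\mathbf h_n^w(t).\tag{1}$$
Here $\kappa=K/(K+1)$ with $0\le K<\infty$, and $\|\bar{\mathbf h}_n\|^2=M$. The entries of $\mathbf h_n^w(t)$ are $\mathcal{CN}(0,1)$ and independent over antennas, nodes and time. If the E-AP radiates energy $E_{\rm AP}(t)$ with a unit beam $\mathbf w(t)$, node $n$ receives $|\mathbf h_n(t)\mathbf w(t)|^2E_{\rm AP}(t)$. The E-AP's power is at most $P^{\max}_{\rm AP}$.

**Wireless Nodes.** The arrivals at $s$ are bounded and i.i.d. with mean $\lambda>0$ per time-slot. As in [1], the backlog of node $n\ne d$ follows
$$U_n(t+1)=\big(U_n(t)-\mu_n^{\rm out}(t)\big)_++\mu_n^{\rm in}(t),\tag{2}$$
where $\mu_n^{\rm out}$ and $\mu_n^{\rm in}$ are the amounts scheduled on its outgoing and incoming links, the latter including external arrivals. Batteries have unlimited capacity, and a node can spend only energy that it has stored.

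**Network Controller.** The controller knows the current channels, backlogs and battery levels. It chooses the time sharing, beam, power, active links and routing. Let $E^{\rm opt}$ be the infimum of $\limsup_T\frac1T\sum_{t<T}\mathbb E\{E_{\rm AP}(t)\}$ over policies with finite time-averaged expected backlog. We define the *array gain* as
$$G=\frac{E_1}{E^{\rm opt}},\qquad E_1=\frac{p_0\lambda}{R_0\beta_s}.\tag{3}$$
Thus, $E_1$ is the energy that a constant isotropic transmission needs to power the source alone. We measure the E-AP's energy in units of $E_1$.

Throughout, we assume for fixed constants $C_0$ and $C_1$ that
$$C_0^{-1}\le\frac{\beta_n}{\beta_s}\le C_0,\qquad \lambda<\frac{R_0\tau_f}{4},\qquad 2C_0<\frac{P^{\max}_{\rm AP}\tau_f}{E_1}\le C_1.\tag{4}$$
These conditions make every simple path feasible. The last bound prevents unlimited savings from waiting for rare channel states.

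## III. The Charging Cost of a Routing

For nonnegative node weights $\mathbf z$, let $\mathbf X(\mathbf z)$ have rows $\sqrt{z_n}\,\tilde{\mathbf h}_n$. For a demand vector $\mathbf x\ge0$, define
$$\Phi(\mathbf z)=\mathbb E\{\|\mathbf X(\mathbf z)\|^2\},\qquad \Gamma(\mathbf x)=\max_{\mathbf z\ge0,\ \Phi(\mathbf z)\le1}\ \sum_nz_nx_n.\tag{5}$$
The convex function $\Phi$ is the mean weighted harvest of the principal-eigenvector beam used in [1]. We call $\Gamma$ the *charging cost*. It is monotone, homogeneous and subadditive.

**Lemma 1.** We have
$$\Phi(\mathbf z)\ \ge\ \max\Big\{\sum_nz_n,\ M\max_nz_n,\ \kappa\Big\|\sum_nz_n\bar{\mathbf h}_n^H\bar{\mathbf h}_n\Big\|\Big\}\ \gtrsim\ \Phi(\mathbf z).\tag{6}$$
Consequently,
$$\Gamma(\mathbf x)\le\max_nx_n,\qquad \Gamma(\mathbf x)\le\frac1M\sum_nx_n,\qquad \Gamma(\mathbf x)\le\frac{\operatorname{tr}\mathbf Q}{\kappa}.\tag{7}$$
The last bound holds if $\kappa>0$, $\mathbf Q\succeq0$ and $x_n\le\bar{\mathbf h}_n\mathbf Q\bar{\mathbf h}_n^H$ for all $n$.

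*Proof:* See Appendix A.

The bounds in (7) correspond to isotropic radiation, beams matched to single nodes, and LOS beams.

A *routing* is a probability distribution on simple $s$–$d$ paths. The *load* $\ell_n$ is the probability that $n$ transmits on the path, so $\ell_s=1$ and $\ell_d=0$. The demand of the routing is $x_n=\beta_s\ell_n/\beta_n$. Let $\Gamma^\star$ be the minimum of $\Gamma(\mathbf x)$ over routings.

**Lemma 2.** Under (4), with $\varepsilon^2=\ln(6C_1M^2)/M$,
$$\frac{1-1/(2M)}{(1+\varepsilon)^2}\,\Gamma^\star\le\frac1G\le\Gamma^\star.\tag{8}$$

*Proof:* See Appendix B.

Hence $G\asymp1/\Gamma^\star$ for all $M$, and $G\Gamma^\star\to1$ as $M\to\infty$, uniformly over networks.

### A. Arbitrary Topologies under Rayleigh Fading

Let $H$ be the hop distance from $s$ to $d$. For $1\le k\le H$, let $\nu_k$ be the smallest size of a set of nodes, excluding $d$, that contains at least $k$ nodes of every $s$–$d$ path.

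**Theorem 1.** Suppose that (4) holds and $K=0$. For every topology and every $M$,
$$G\asymp\min_{1\le k\le H}\frac{M+\nu_k}{k}.\tag{9}$$

*Proof:* See Appendix C.

### B. Discussion on the Cut Formula

For a chain, $\nu_k=k$ and $G\asymp1+M/H$. Thus, if the stream is confined to one path, the first $H$ antennas save at most a constant factor.

If all out-degrees are at most $\Delta\ge2$, the nodes within $k-1$ hops of $s$ show that $\nu_k\le\Delta^k$. Therefore $G\lesssim M/\log_\Delta M$ whenever $1\le\log_\Delta M\le H$. No long network of bounded degree attains a linear gain under Rayleigh fading.

## IV. Array Gain of Planar Networks

Let $D\ge2$ be an integer. The nodes are indexed by $n\in\mathbb Z^2$ with $\|n\|_\infty\le2D$, and lattice neighbors are linked in both directions. The position $\mathbf r_n$ of node $n$ is uniform in the axis-parallel square of side $1/2$ centered at $n$. The positions are independent and do not change over time.

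We take $s=(-D,0)$ and $d=(D,0)$. The E-AP is at $\mathbf o=(0,-3D)$ and has a half-wavelength uniform linear array parallel to the first axis. With $u(\mathbf r)=r^{(1)}/\|\mathbf r-\mathbf o\|$ and $u_n=u(\mathbf r_n)$, we set
$$\bar{\mathbf h}_n=\mathbf a(u_n),\qquad \mathbf a(u)=(1,e^{j\pi u},\dots,e^{j\pi(M-1)u}),\qquad \beta_n\propto\|\mathbf r_n-\mathbf o\|^{-\alpha}.$$
The exponent $\alpha$ is fixed, so the first condition in (4) holds with $C_0$ depending only on $\alpha$.

**Theorem 2.** Consider this network under (4). For each $M$ and $D$, with probability at least $1-2^{-\sqrt D}$ over the positions, we have for all $K$
$$G\asymp\sqrt M+\min\{\sqrt\kappa M,\ \kappa D\}+\frac MD.\tag{10}$$
The lower bound on $G$ holds for every placement. So does the upper bound if $M\le D$.

*Proof:* See Appendix D.

**Table I.** The regimes of (10) for $\kappa\ge D^{-2/3}$.

| Number of antennas | Order of $G$ |
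|---|---|
| $M\le1/\kappa$ | $\sqrt M$ |
| $1/\kappa\le M\le\sqrt\kappa D$ | $\sqrt\kappa M$ |
| $\sqrt\kappa D\le M\le\kappa^2D^2$ | $\kappa D$ |
| $\kappa^2D^2\le M\le D^2$ | $\sqrt M$ |
| $M\ge D^2$ | $M/D$ |

In the second and third regimes, our routing first spreads the data over about $\kappa^{-1/2}$ parallel lanes. These follow the ray from the E-AP through the source, although this ray leads away from the destination. One LOS beam charges all the lanes, and the data leaves them gradually at a load that isotropic radiation can support. The plateau begins when the beam is as narrow as this corridor. In the last regime, one shortest path is order-optimal.

For $M=D$ and $K\ge1$, the network needs less energy than under Rayleigh fading by a factor of order $\sqrt D$. The dependence on $K$ is therefore opposite to that observed in the small network of [1], where the data links also fade.

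## V. Exact Gain of Dense Planar Networks

For $q\ge0$, let
$$\Psi_d(q)=\sum_{k\ge1}\big(1-\sqrt{4kq}\big)_+^2,\qquad \Psi_s(q)=(1-\sqrt q)_+^2+\Psi_d(q).$$
For $E_0,E_s,E_d\ge0$, write
$$E=E_0+E_s+E_d,\qquad q_i=(1-\kappa)E+\kappa ME_i,\quad i\in\{s,d\}.\tag{11}$$
Here $E_s$ and $E_d$ represent the energy sent along the LOS directions of the endpoints, and $E_0$ is the energy adapted to the scattered channels. Define
$$E^\star=\min\big\{E:\ \Psi_s(q_s)+\Psi_d(q_d)\le(1-\kappa)ME_0\big\}.\tag{12}$$

**Theorem 3.** Consider the network of Section IV under (4), with $D\ge M^3$ and $M\to\infty$. Then $GE^\star\to1$, uniformly in $D$, $K$ and the positions. In particular,
$$G\sim\begin{cases}\sqrt{12M},& KM\le2,\\[1mm] \sqrt{\dfrac{3}{2K}}\,(2+KM),& KM\ge2\text{ and }K\to0,\\[3mm] \dfrac{4K+1}{5K+2}\,M,& K\ge1.\end{cases}\tag{13}$$

*Proof:* See Appendix E.

Thus, the LOS component has no first-order effect until $K=2/M$. On the other hand, $K=1$ already gives a gain of $5M/7$, compared with $4M/5$ as $K\to\infty$.

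## VI. Conclusion

We determined the order of the array gain for one stream with identical non-fading data links under (4), for arbitrary topologies with Rayleigh fading and for a perturbed planar grid with Rician fading. In a dense grid, the gain is asymptotically $\sqrt{12M}$ without LOS and is linear in $M$ for any fixed $K>0$. The analysis assumes plane-wave LOS components, independent scattering and perfect channel knowledge. Multiple streams and fading data links remain to be studied.

## Appendix A: Proof of Lemma 1

We use two standard facts [16]. First, a $v$-Lipschitz function of i.i.d. $\mathcal{CN}(0,1)$ variables has variance at most $v^2/2$, and exceeds its mean by $y$ with probability at most $e^{-y^2/v^2}$. Second, if $\boldsymbol\Xi$ has $M$ columns and such entries, Chevet's inequality gives $\mathbb E\|\mathbf S\boldsymbol\Xi\|\lesssim\|\mathbf S\|_F+\sqrt M\|\mathbf S\|$.

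Write $\mathbf X=\mathbf X(\mathbf z)$. The three lower bounds on $\Phi$ follow, respectively, from
$$\|\mathbf X\|^2\ge\|\mathbf X\|_F^2/M,\qquad \|\mathbf X\|^2\ge z_n\|\tilde{\mathbf h}_n\|^2,\qquad \mathbb E\|\mathbf X^H\mathbf X\|\ge\|\mathbb E\mathbf X^H\mathbf X\|.$$
For the upper bound, use $\|\mathbf X\|\le\|\mathbb E\mathbf X\|+\|\mathbf X-\mathbb E\mathbf X\|$ and Chevet's inequality. The variance of $\|\mathbf X\|$ is at most $\max_nz_n$, since $\|\mathbf X\|$ is $(\max_nz_n)^{1/2}$-Lipschitz. This proves (6).

Each bound in (7) follows from the corresponding lower bound on $\Phi$. For the last one, note that $\sum_nz_nx_n\le\operatorname{tr}(\mathbf Q\sum_nz_n\bar{\mathbf h}_n^H\bar{\mathbf h}_n)$. ∎

## Appendix B: Proof of Lemma 2

**Achievability.** Consider the nonnegative vectors dominated by $(\mathbb E|\tilde{\mathbf h}_n\mathbf w|^2)_n$ for some randomized channel-dependent beam. They form a convex set whose support function on $\mathbf z\ge0$ is $\Phi$. By separation, its closure is $\{\mathbf x\ge0:\Gamma(\mathbf x)\le1\}$.

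Take an optimal routing with demand $\mathbf x$, and take $E$ slightly above $\Gamma^\star\le C_0$. Since $\Gamma(\mathbf x+\delta\mathbf 1)\le\Gamma^\star+\delta$, some beam rule satisfies $E\,\mathbb E|\tilde{\mathbf h}_n\mathbf w|^2>x_n$ for every $n$. The E-AP radiates $E$ with this rule in the first half of each time-slot, which (4) permits.

In the second half, with probability $4\lambda/(R_0\tau_f)<1$, we draw a path from the routing. We activate either its odd or its even links, with equal probability. The mean link rates then form a flow of value $\lambda$, and node $n$ spends $p_0\lambda\ell_n/R_0$ on average. With a further small probability, we instead choose a uniformly random node $n\ne d$ and treat a fixed simple path from $n$ to $d$ in the same way. Every queue now has strictly negative drift, and every battery still has strictly positive drift.

A node skips a transmission if its battery is insufficient. Its battery level dominates a random walk with positive mean and increments bounded below. Hence, the probability of a skip at time $t$ decays exponentially, and the expected total number of skips is finite. Without skips, (2) has bounded i.i.d. inputs and negative drift, so its mean is bounded. Each skip raises later backlogs by at most a constant. The policy is therefore stable, and $1/G\le\Gamma^\star$.

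**Converse.** For a stable policy, choose times $T\to\infty$ along which $\sum_n\mathbb EU_n(T)$ is bounded and the time-averaged expected link rates and energies converge. Let $E$ be the limiting E-AP energy.

By (2), the limiting net outflow is at least $\lambda$ at $s$ and is nonnegative at every other node except $d$. By flow decomposition, the link rates dominate $\lambda$ times the flow of some routing. Let $\mathbf x$ be its demand. Choose $\mathbf z$ attaining $\Gamma(\mathbf x)$ in (5), and let $Y_t=\|\mathbf X(\mathbf z)\|^2$ in time-slot $t$. The battery constraints imply, along the same times,
$$\Gamma^\star\le\sum_nz_nx_n\le\liminf_T\frac1T\sum_{t<T}\mathbb E\{E_{\rm AP}(t)Y_t\}.$$
By (6), $\max_nz_n\le1/M$, so $\Pr\{Y_t>(1+y)^2\}\le e^{-My^2}$. Since $E_{\rm AP}(t)\le C_1$, we obtain
$$\Gamma^\star\le(1+\varepsilon)^2E+C_1\int_\varepsilon^\infty2(1+y)e^{-My^2}dy\le(1+\varepsilon)^2E+3C_1e^{-M\varepsilon^2}.$$
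The last term equals $1/(2M^2)$. Putting all weight on $s$ in (5) gives $\Gamma^\star\ge1/M$, so this term is at most $\Gamma^\star/(2M)$. This proves (8). ∎

## Appendix C: Proof of Theorem 1

Let $\pi_n(\mathbf z)$ be the least total weight of the transmitting nodes on a path from $n$ to $d$, with $\pi_d=0$. Lemma 2, the path loss condition in (4) and the minimax theorem give, for every $K$,
$$G\asymp\min_{\mathbf z\ge0,\ \pi_s(\mathbf z)>0}\frac{\Phi(\mathbf z)}{\pi_s(\mathbf z)}.\tag{14}$$
For $K=0$, (6) gives $\Phi(\mathbf z)\asymp\sum_nz_n+M\max_nz_n$. Let $g$ be the minimum in (9). Taking $\mathbf z$ to be the indicator of a set attaining $\nu_k$ shows that $G\lesssim g$.

For the reverse bound, normalize $\max_nz_n=1$ and assign to each $n\ne d$ the interval $I_n=[\pi_n-z_n,\pi_n)$. The intervals along any $s$–$d$ path cover $[0,\pi_s)$. Indeed, given $y$ in this range, let $n$ be the last node on the path with $\pi_n>y$. Its successor $n'$ satisfies $\pi_n-z_n\le\pi_{n'}\le y$.

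Let $\theta$ be uniform on $[0,1)$, and set
$$\mathcal V_\theta=\{n:I_n\cap(\theta+\mathbb Z)\ne\emptyset\},\qquad k_\theta=|[0,\pi_s)\cap(\theta+\mathbb Z)|.$$
Each $I_n$ contains at most one point of $\theta+\mathbb Z$. Hence, every path has at least $k_\theta$ nodes in $\mathcal V_\theta$, and $M+|\mathcal V_\theta|\ge gk_\theta$. Taking expectations gives $M+\sum_nz_n\ge g\pi_s$. By (14), $G\gtrsim g$. ∎

## Appendix D: Proof of Theorem 2

On the square $[-2D-\frac14,2D+\frac14]^2$, differentiation gives
$$\partial u/\partial r^{(1)}\asymp1/D,\qquad\|\nabla u\|\lesssim1/D.\tag{15}$$

**Achievability.** Fix $R\in[1,D]$. Let $\mathbf e=(-1,3)/\sqrt{10}$, the direction from $\mathbf o$ to $s$, and let $\mathbf e^\perp=(3,1)/\sqrt{10}$. For independent $\theta,\theta'$ uniform on $[0,1]$, set
$$\mathbf y_1=s+\tfrac R4(\mathbf e+\theta\mathbf e^\perp),\qquad \mathbf y_2=\mathbf y_1+\tfrac D2\theta'\mathbf e.$$
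Let $\mathbf y_1',\mathbf y_2'$ be their reflections in the second axis. The polygonal curve through $s,\mathbf y_1,\mathbf y_2,\mathbf y_2',\mathbf y_1',d$ stays inside the grid. Center a closed unit square at each lattice point. The nodes whose squares meet the curve form a connected subgraph, in which we choose a simple $s$–$d$ path.

The load of $n$ is at most the probability that the curve passes within distance one of $n$. We bound this probability for each segment.

1. The angle of the first segment has bounded density. Its contribution is $\lesssim1/(1+\|n-s\|)$, and vanishes for $\|n-s\|>R+1$. These contributions sum to $O(R)$.
2. The second segment is parallel to $\mathbf e$, with an offset uniform on $[0,R/4]$. Its contribution is $\lesssim1/R$. It vanishes unless $n$ is within $R+1$ of the segment $s+[0,D]\mathbf e$, on which $u$ is constant. By (15), such nodes satisfy $|u_n-u(s)|\le CR/D$ for an absolute constant $C$.
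3. The middle segment is horizontal, and its height has density $O(1/D)$. Its contribution is $\lesssim1/D$.

The last two segments are symmetric to the first two. By (7), the contributions of types 1 and 3 have charging costs $O(R/M)$ and $O(1/D)$. Those of type 2 have cost $O(1/R)$.

We can also serve type 2 by LOS beams. Let $\phi=1/M+CR/D$ and
$$\mathbf Q=\frac1M\sum_{i\in\{s,d\}}\int_{u(i)-\phi}^{u(i)+\phi}\mathbf a(u)^H\mathbf a(u)\,du.$$
Then $\operatorname{tr}\mathbf Q=4\phi$. Since $|\mathbf a(u)\mathbf a(u')^H|\ge2M/\pi$ for $|u-u'|\le1/M$, every node concerned has $\bar{\mathbf h}_n\mathbf Q\bar{\mathbf h}_n^H\ge8/\pi^2$. The cost of type 2 is therefore also $O(\phi/(\kappa R))$. By subadditivity,
$$\Gamma^\star\lesssim\frac1D+\frac RM+\min\Big\{\frac1R,\ \frac1{\kappa MR}+\frac1{\kappa D}\Big\}.\tag{16}$$

A single shortest path gives $G\gtrsim M/D$ by (7). This implies $G\gtrsim\sqrt M$ if $M>D^2$. If $M\le D^2$, the same bound follows from (16) with $R=\sqrt M$. If $\kappa D\ge1$, the choice $R=\kappa^{-1/2}$ gives $G\gtrsim\min\{\sqrt\kappa M,\kappa D\}$. If $\kappa D<1$, this minimum is below $\sqrt M$. The lower bound in (10) follows.

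**First converse.** For an integer $1\le R\le D$, let $\mathcal B_R=\{n:\|n-s\|_1<R\}$. This set has at most $2R^2$ nodes and contains the first $R$ nodes of every $s$–$d$ path. For its indicator, (6) gives $\Phi\lesssim M+R^2(1+\kappa M)$. Taking $R=\min\{D,\lceil\sqrt{M/(1+\kappa M)}\rceil\}$ in (14) yields
$$G\lesssim\sqrt M+\sqrt\kappa M+M/D.\tag{17}$$

**Second converse.** Let $R=\min\{D,\lceil\sqrt M\rceil\}$, and divide $[-1,1)$ into $2M$ bins of width $1/M$. We need a set that all paths meet often but that no beam can cover cheaply.

**Lemma 3.** There is an absolute constant $C_2$ such that, with probability at least $1-2^{-\sqrt D}$, some $\mathcal V\subseteq\mathcal B_R$ has the following properties.

1. Each bin contains $u_n$ for at most $n_b=\lceil C_2RD/M\rceil$ nodes of $\mathcal V$.
2. Every simple $s$–$d$ path has at least $R/2$ nodes in $\mathcal V$.

If $M\le D$, such a set exists for every placement.

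*Proof:* By (15), the values $u(n)$ along a lattice row are spaced by at least a constant times $1/D$, and $|u_n-u(n)|\lesssim1/D$. The set $\mathcal B_R$ has fewer than $2R$ rows. Hence, for every placement, an interval of length $w\ge1/D$ contains $u_n$ for $O(RDw)$ nodes of $\mathcal B_R$. If $M\le D$, we can therefore take $\mathcal V=\mathcal B_R$.

Let $M>D$. Reveal the positions in $\mathcal B_R$ in a fixed order, and keep a node unless its bin already contains $n_b$ kept nodes. The bins that a given node can reach lie in an interval of length $O(1/D)$. This interval contains $O(R)$ nodes, so $O(R/n_b)$ of these bins are full. By (15), $u_n$ has density $O(D)$. Thus, given the past, the node is discarded with probability $O(RD/(n_bM))$. For large $C_2$, this is at most $2^{-8}$.

Any $m$ specified nodes are therefore all discarded with probability at most $2^{-8m}$. There are at most $4^R$ choices for the first $R$ nodes of a simple path, and each has $2^R$ subsets. The probability that some choice has at least $R/2$ discarded nodes is at most $8^R2^{-4R}=2^{-R}\le2^{-\sqrt D}$. ∎

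The large sieve inequality [17] states that, for points $\vartheta_n$ that are $\delta$-separated modulo one,
$$\sum_n\Big|\sum_{m=0}^{M-1}w_me^{2\pi jm\vartheta_n}\Big|^2\le(M+\delta^{-1})\|\mathbf w\|^2.$$
Split $\mathcal V$ into $2n_b$ classes according to the parity of the bin and the rank within the bin. In each class, the points $u_n/2$ are $1/(2M)$-separated. Hence
$$\Big\|\sum_{n\in\mathcal V}\bar{\mathbf h}_n^H\bar{\mathbf h}_n\Big\|\le6Mn_b\lesssim M+RD.$$
Using the indicator of $\mathcal V$ in (6) and (14), we obtain
$$G\lesssim\frac{R^2+M+\kappa RD}{R}\lesssim\sqrt M+\kappa D+M/D.$$
Together with (17), this proves (10). ∎

## Appendix E: Proof of Theorem 3

Let $k_1=\lceil M^{5/4}\rceil$. For $i\in\{s,d\}$, let $\mathcal V_i$ consist of the nodes within $k_1$ hops of $i$. These two sets are disjoint for large $M$. Put $\mathcal V=\mathcal V_s\cup\mathcal V_d$. For $\mathbf x\ge0$ supported on $\mathcal V$, let $\hat\Gamma(\mathbf x)$ be the least $E$ in (11) for which
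$$\sum_{i\in\{s,d\}}\sum_{n\in\mathcal V_i}(\sqrt{x_n}-\sqrt{q_i})_+^2\le(1-\kappa)ME_0.\tag{18}$$

**Lemma 4.** Under the assumptions of Theorem 3, $\Gamma(\mathbf x)=(1+o(1))\hat\Gamma(\mathbf x)$, uniformly in $D$, $K$, the positions and $\mathbf x$ supported on $\mathcal V$.

*Proof:* The function $(\sqrt x-\sqrt q)_+^2$ is the perspective of the convex function $(\sqrt x-1)_+^2$, so it is jointly convex and homogeneous. Thus $\mathcal K=\{\mathbf x\ge0:\hat\Gamma(\mathbf x)\le1\}$ is compact, convex and closed under decreasing coordinates. Let $\hat\Phi$ be its support function. Since $\Phi$ is monotone, it suffices to show that $\hat\Phi(\mathbf z)=(1+o(1))\Phi(\mathbf z)$ for $\mathbf z\ge0$ supported on $\mathcal V$. Normalize $\Phi(\mathbf z)=1$. By (6), $\sum_nz_n\le1$ and $\max_nz_n\le1/M$.

*Step 1: A deterministic formula.* For $n\in\mathcal V_i$, (15) gives
$$\|\bar{\mathbf h}_n-\bar{\mathbf h}_i\|\lesssim M^{3/2}k_1/D\lesssim M^{-1/4}.$$
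Replacing each $\bar{\mathbf h}_n$ by $\bar{\mathbf h}_i$ therefore changes $\|\mathbf X(\mathbf z)\|$ by $O(M^{-1/4})$. The resulting matrix is $\mathbf A+\mathbf S\boldsymbol\Xi$, where $\mathbf A$ has rows $\sqrt{\kappa z_n}\,\bar{\mathbf h}_i$ and $\mathbf S=\operatorname{diag}(\sqrt{(1-\kappa)z_n})$.

We use [13, Theorem 1.1] together with Lehner's formula [14], in the form [13, Eq. (1.6)]. Let $\mathbf W$ be an $m\times m$ Hermitian matrix with jointly Gaussian entries and mean $\mathbf W_0$. Let $\operatorname{Cov}(\mathbf W)$ be the covariance matrix of its entries, and let $\mathcal S(\mathbf Y)=\mathbb E\{(\mathbf W-\mathbf W_0)\mathbf Y(\mathbf W-\mathbf W_0)\}$. Then
$$|\mathbb E\lambda_{\max}(\mathbf W)-\Lambda|\lesssim\big(\|\operatorname{Cov}(\mathbf W)\|\,\|\mathcal S(\mathbf I)\|\big)^{1/4}(\ln m)^{3/4},$$
where
$$\Lambda=\inf_{\mathbf Y\succ0}\lambda_{\max}\big(\mathbf W_0+\mathbf Y^{-1}+\mathcal S(\mathbf Y)\big).$$

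Take $\mathbf W$ with zero diagonal blocks and upper right block $\mathbf A+\mathbf S\boldsymbol\Xi$. Then $\lambda_{\max}(\mathbf W)=\|\mathbf A+\mathbf S\boldsymbol\Xi\|$ and
$$\mathcal S(\mathbf Y)=\operatorname{diag}\big(\operatorname{tr}(\mathbf Y_{22})\mathbf S^2,\ \operatorname{tr}(\mathbf S^2\mathbf Y_{11})\mathbf I\big).$$
Here $m=O(M^{5/2})$, $\|\operatorname{Cov}(\mathbf W)\|\le1/M$ and $\|\mathcal S(\mathbf I)\|\le1$. Since the variance of $\|\mathbf X(\mathbf z)\|$ is at most $1/M$, we conclude that $\Lambda=1+o(1)$.

*Step 2: The dual of this formula.* Write the largest eigenvalue as a maximum over $\mathbf P\succeq0$ with $\operatorname{tr}\mathbf P=1$. The objective is linear in $\mathbf P$ and convex in $\mathbf Y$, so Sion's minimax theorem applies. The map $\mathcal S$ is self-adjoint. For $\mathbf P,\mathbf P'\succeq0$, the variational formulas for fidelity [18, Sec. 3.2] give
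$$\inf_{\mathbf Y\succ0}\operatorname{tr}(\mathbf P\mathbf Y^{-1}+\mathbf P'\mathbf Y)=2\max_{\mathbf T\mathbf T^H=\mathbf P}\operatorname{Re}\operatorname{tr}\big(\mathbf T^H(\mathbf P')^{1/2}\big),$$
with $\mathbf T$ square. Consequently,
$$\Lambda=\max_{\|\mathbf T\|_F=1}\Big\{\operatorname{tr}(\mathbf T^H\mathbf W_0\mathbf T)+2\operatorname{Re}\operatorname{tr}\big(\mathbf T^H\mathcal S(\mathbf T\mathbf T^H)^{1/2}\big)\Big\}.$$

Write the first $|\mathcal V|$ rows of $\mathbf T$ as $t_1\mathbf U$ and the last $M$ rows as $t_2[\mathbf J,\mathbf L]$. Here $\mathbf L$ is $M\times M$, $\|\mathbf U\|_F=\|[\mathbf J,\mathbf L]\|_F=1$, and $t_1,t_2\ge0$ satisfy $t_1^2+t_2^2=1$. The objective becomes
$$2t_1t_2\Big(\operatorname{Re}\operatorname{tr}\big(\mathbf U^H[\mathbf A\mathbf J+\mathbf S,\ \mathbf A\mathbf L]\big)+\|\mathbf S\mathbf U\|_F\operatorname{Re}\operatorname{tr}\mathbf L\Big).$$
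Let $\mathbf Q=\mathbf J\mathbf J^H+\mathbf L\mathbf L^H$. For $n\in\mathcal V_i$, row $n$ of $[\mathbf A\mathbf J+\mathbf S,\mathbf A\mathbf L]$ has norm $\sqrt{z_n}\rho_n$, where
$$\rho_n^2=1-\kappa+\kappa\bar{\mathbf h}_i\mathbf Q\bar{\mathbf h}_i^H+2\sqrt{\kappa(1-\kappa)}\operatorname{Re}(\bar{\mathbf h}_i\mathbf J)_n.\tag{19}$$

Let $\gamma_n$ be the row norms of $\mathbf U$. Maximizing over $t_1,t_2$, the row directions of $\mathbf U$ and right unitary rotations of $\mathbf L$ leaves
$$\sum_n\gamma_n\sqrt{z_n}\rho_n+\|\mathbf S\boldsymbol\gamma\|\,\|\mathbf L\|_*.$$
The last term is the maximum of $\sum_n\gamma_nS_{nn}b_n$ over $\mathbf b\ge0$ with $\|\mathbf b\|\le\|\mathbf L\|_*$. Maximizing over the unit vector $\boldsymbol\gamma$, we obtain
$$\Lambda^2=\max_{\mathbf J,\mathbf L,\mathbf b}\ \sum_nz_n\big(\rho_n+\sqrt{1-\kappa}\,b_n\big)^2.\tag{20}$$

*Step 3: Comparison with (18).* Given $E_0+E_s+E_d=1$, choose $\mathbf J=0$ and $\mathbf L=\mathbf Q^{1/2}$ with
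$$\mathbf Q=\frac1M\big(E_0\mathbf I+E_s\bar{\mathbf h}_s^H\bar{\mathbf h}_s+E_d\bar{\mathbf h}_d^H\bar{\mathbf h}_d\big).$$
Then $\rho_n^2\ge q_i$ and $\|\mathbf L\|_*^2\ge ME_0$. Hence $\Lambda^2\ge\hat\Phi(\mathbf z)$.

Conversely, take any $(\mathbf J,\mathbf L,\mathbf b)$ in (20). Set $E_i=\bar{\mathbf h}_i\mathbf Q\bar{\mathbf h}_i^H/M$ and $\tilde q_i=1-\kappa+\kappa ME_i$. By (19),
$$\rho_n\le\sqrt{\tilde q_i}+\sqrt{1-\kappa}\,b_n',\qquad b_n'=\sqrt{\kappa/\tilde q_i}\,|(\bar{\mathbf h}_i\mathbf J)_n|.$$
Since $\kappa\|\bar{\mathbf h}_i\mathbf J\|^2\le\tilde q_i$ for each $i$, we have $\|\mathbf b'\|\le\sqrt2$.

Let $\eta$ be the trace of $\mathbf Q$ on the orthogonal complement of $\bar{\mathbf h}_s^H$ and $\bar{\mathbf h}_d^H$. Splitting $\mathbf L$ into its projection on this complement and a matrix of rank at most two gives $\|\mathbf L\|_*\le\sqrt{M\eta}+\sqrt2$. Thus
$$E_0:=\|\mathbf b+\mathbf b'\|^2/M\le\eta+O(M^{-1/2}).$$
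Moreover, $u_d-u_s\to2/\sqrt{10}$, so the geometric sum $\bar{\mathbf h}_s\bar{\mathbf h}_d^H$ is bounded. This gives $E_s+E_d\le(1+O(1/M))(1-\eta)$.

Increase $E_0$ if necessary so that $E=E_0+E_s+E_d\ge1$. Then $E\le1+O(M^{-1/2})$ and $q_i\ge\tilde q_i$. The vector with entries $(\rho_n+\sqrt{1-\kappa}\,b_n)^2$ therefore satisfies (18). Hence $\Lambda^2\le(1+O(M^{-1/2}))\hat\Phi(\mathbf z)$, which proves the lemma. ∎

**The optimal routing.** For $1\le k\le k_1$, the $k$-th *layer* of an endpoint consists of the $4k$ nodes at hop distance $k$ from it. Let $\mathbf x^\circ$ equal $1$ at $s$, $1/(4k)$ on each $k$-th layer, and zero elsewhere.

For $\mathbf x^\circ$, (18) is the constraint in (12) with the sums truncated at $k_1$. The truncation matters only if some $q_i<1/(4k_1)$. In that case, the left side of (18) is at least $k_1/6-1$, which forces $E_0\gtrsim M^{1/4}$. Since $E_s=E_d=1$, $E_0=0$ is feasible, this does not occur at the optimum. Thus $\hat\Gamma(\mathbf x^\circ)=E^\star$ for large $M$.

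Every routing has load one at $s$ and total load at least one on each layer. By convexity and monotonicity, the restriction of its load to $\mathcal V$ makes the left side of (18) at least as large as $\mathbf x^\circ$ does. Also, $\beta_n/\beta_s\to1$ uniformly on $\mathcal V$. Lemma 4 therefore gives $\Gamma^\star\ge(1-o(1))E^\star$.

For the reverse bound, let $k_0=\lfloor D/2\rfloor$ and let $\theta$ be uniform on $[0,1]$. Consider the lattice path
$$s+\big(k-\lfloor k\theta\rceil,\ \lfloor k\theta\rceil\big),\qquad 0\le k\le k_0,$$
where $\lfloor\cdot\rceil$ rounds to the nearest integer. Rotate it about $s$ by a uniformly random multiple of $90^\circ$. It visits each node at hop distance $k\in[1,k_0]$ with probability exactly $1/(4k)$. Continue horizontally to the reflection of its last point, follow the reflected path to $d$, and erase loops.

The horizontal part uses a given row with probability at most $1/(2k_0)$. Hence the load is at most $x_n^\circ+O(1/k_1)$ at every node. By Lemma 4 and (7),
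$$\Gamma^\star\le(1+o(1))E^\star+O(M^{-5/4}).$$
Since $\Gamma^\star\ge1/M$, the last term is negligible. Lemma 2 now gives $GE^\star\to1$.

**Evaluation for $K\to0$.** Comparing the sums with $\int_0^\infty(1-\sqrt{4kq})_+^2\,dk=1/(24q)$ gives $|\Psi_i(q)-1/(24q)|\le1$. Let $E'$ be the value of (12) with both functions replaced by $1/(24q)$. Adding $2/((1-\kappa)M)$ to $E_0$ turns a feasible point of either problem into one of the other. Hence $|E^\star-E'|=O(1/M)$.

By convexity, we may take $E_s=E_d=\xi E/2$ in the new problem. This gives
$$\frac1{E'^2}=12(1-\kappa)^2M\max_{0\le\xi\le1}(1-\xi)\Big(1+\frac{KM\xi}2\Big).$$
If $KM\le2$, the maximum is $1$, attained at $\xi=0$. Otherwise it is $(2+KM)^2/(8KM)$, attained at $\xi=\frac12-\frac1{KM}$. As $K\to0$, we have $ME'\to\infty$, so $E^\star\sim E'$. The first two cases of (13) follow.

**Evaluation for $K\ge1$.** Now $\kappa\ge1/2$. Deleting the term $(1-\kappa)E$ from $q_i$ can be compensated by adding $E/M$ to each of $E_s$ and $E_d$. Therefore,
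$$ME^\star=(1+O(1/M))\sum_{i\in\{s,d\}}\min_{y>0}\Big\{\frac{y^2}\kappa+\frac{\Psi_i(y^2)}{1-\kappa}\Big\}.$$
Both objectives are convex and differentiable in $y$. For $i=s$, the derivative vanishes at $y=\kappa\ge1/2$, where the value is $1$. For $i=d$, it vanishes at $y=2\kappa/(1+3\kappa)\in[2/5,1/2]$. Only the term $k=1$ is nonzero there, and the value is $1/(1+3\kappa)$. Thus
$$ME^\star\sim\frac{2+3\kappa}{1+3\kappa}=\frac{5K+2}{4K+1},$$
which proves the last case of (13). ∎
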